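# Tight Bounds for Black-Box Embeddings of L2 into L1 from Uncertainty Principles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indyk embedded $l_2^n$ into $l_1^m$ with distortion $1+1/\log n$ and $m=n2^{O((\log\log n)^2)}$ by alternating incoherent dictionaries with extractors. We show that this dimension is optimal when the dictionaries are used as black boxes, whatever graphs connect them.

We model a construction as a network of linear gates that must remain correct when the input of each gate is rotated. The network has size at most $n2^{\sqrt{\log n}}$ and depth at most $2^{\sqrt{\log n}}$. Each gate maps some orthonormal basis to sufficiently sparse vectors, as suitable Kerdock dictionaries do. For embeddings normalized like random Euclidean sections, and for $2^{-(\log n)^{1/3}}\le\eta\le10^{-8}$, the least blowup $m/n$ that achieves error $\eta$ in this model is $(\log\log n/\eta)^{\Theta(\log\log n)}$.

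**Keywords:** norm embeddings, uncertainty principles, black-box lower bounds

## 1. INTRODUCTION

A random subspace of $l_1^m$ of small proportional dimension is almost Euclidean [6, 12]. Much work has gone into finding such subspaces explicitly. Indyk [10] obtained distortion $1+1/\log n$ with blowup $m/n=2^{O((\log\log n)^2)}$. Guruswami, Lee and Razborov [7] obtained constant blowup with distortion $(\log n)^{O(\log\log\log n)}$. Both parameters can be made constant if $n^\gamma$ random bits are allowed, for any fixed $\gamma>0$ [11].

The construction of [10] repeats two steps $O(\log\log n)$ times. A dictionary of mutually unbiased bases spreads a vector of $\mathbb R^d$ over about $\sqrt d$ coordinates. An extractor then copies the coordinates and regroups them into blocks. Several improvements suggest themselves. One could use better graphs, let the blocks overlap, discard redundant coordinates between rounds, or find dictionaries that reach $d^{0.99}$ coordinates.

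In this paper we determine what such changes can achieve together (see Figure 1). The analysis in [10] uses only inner products between the rows of a dictionary $D$. It therefore applies equally to $DO$, for any orthogonal matrix $O$. We take this invariance as the meaning of black-box use.

A *network* is an acyclic circuit whose gates apply real matrices to groups of wires. An *instance* of it is obtained by replacing each gate matrix $D_g$ by $D_gO_g$, with $O_g$ orthogonal. Let $B=2^{\sqrt{\log n}}$ and fix $0<\alpha\le1/2$. A network with $n$ inputs is *$\alpha$-limited* if:

- it has at most $nB$ wires, and at most $B$ wires on any directed path;
- every gate, with $d$ inputs and $d'$ outputs, maps some orthonormal basis of $\mathbb R^d$ to vectors with at most $B(1+d'/d)^2d^{1-\alpha}$ nonzero entries each.

The second condition holds for every orthogonal gate and every gate with at most $B$ inputs. Thus copying, weighting, padding and optimal embeddings of small blocks are all allowed. It also holds, with $\alpha=1/2$, for Kerdock dictionaries with any number of bases, if the bases are suitably chosen (Lemma 3.2). An argument that uses only coherence must cover that choice.

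We call $F:\mathbb R^n\to\mathbb R^m$ an *$\eta$-embedding* if, for all $x$,
$$\|Fx\|_2\le\|x\|_2\qquad\text{and}\qquad\|Fx\|_1=(1\pm\eta)\sqrt{2m/\pi}\,\|x\|_2 .$$
Random sections have this normalization. So does the construction of [10], when its last blocks are embedded with it.

**THEOREM 1.1.** *Fix $0<\alpha\le1/2$. Let $n$ be large and $2^{-(\log n)^{1/3}}\le\eta\le10^{-8}$. Among $\alpha$-limited networks all of whose instances are $\eta$-embeddings, the least number of outputs is*
$$m=n\left(\frac{\log\log n}{\eta}\right)^{\Theta(\log\log n)},$$
*where the constants depend only on $\alpha$.*

For $\eta=1/\log n$ this is $n2^{\Theta((\log\log n)^2)}$, the bound of [10]. Allowing a large constant distortion does not remove the obstacle, provided each gate is redundant, as copying gates and unions of two or more bases are.

**THEOREM 1.2.** *Fix $0<\alpha\le1/2$ and $C\ge1$. Consider an $\alpha$-limited network that discards no wires, and whose gates have orthonormal columns and rows of squared length at most $1/2$. If every instance satisfies $\|Fx\|_1\ge\sqrt m\,\|x\|_2/C$ for all $x$, then $m\ge n(\log n)^{\Omega(\log\log\log n)}$.*

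| Error $\eta$ | Blowup $m/n$ | Reference | Type |
|---|---|---|---|
| constant | $O(1)$ | [6] | random |
| $1/\log n$ | $2^{O((\log\log n)^2)}$ | [10] | explicit |
| $1/\log n$ | $2^{\Theta((\log\log n)^2)}$ | this paper | optimum for limited networks |
| small constant | $(\log n)^{\Theta(\log\log\log n)}$ | this paper | optimum for limited networks |

**Figure 1:** Blowup of near-isometric embeddings of $l_2^n$ into $l_1^m$.

The closest earlier lower bound we know is the bound on extractor degree of Radhakrishnan and Ta-Shma [16]. It limits the recursion of [10] as written, but does not apply once extractors are replaced by other graphs. Our upper bound makes such a replacement. Obstructions of other kinds are known for kernels of random sparse matrices [8] and for phase-agnostic proofs of the restricted isometry property [13].

Our theorems concern a method, and do not rule out explicit embeddings of linear dimension. In particular, they do not cover arguments that use the position of a dictionary relative to the incoming coordinates. The graphs in our upper bound are chosen at random.

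### 1.1 Applications

The intermediate object in [10] is an isometry that distributes every vector almost evenly among many blocks. Fawzi, Hayden and Sen [5] studied such maps as *metric uncertainty relations* and used them for information locking, with the blowup as the number of keys. Corollary 5.2 gives the lower bound of Theorem 1.1 for limited networks computing these maps, when there are at least $n/\sqrt B$ blocks.

Indyk also points out that an uncertainty principle for sets of linear size would give an embedding directly. Theorem 1.3 below shows that a well-conditioned limited network of linear dimension cannot guarantee one with error $1/8$, even for sets of size $n/B$.

### 1.2 Our techniques

The lower bound in Theorem 1.1 follows from a statement about uncertainty principles.

**THEOREM 1.3.** *Fix $0<\alpha\le1/2$. Let $n$ be large and $2^{-(\log n)^{1/3}}\le\mu\le1/8$. Suppose that every instance $F$ of an $\alpha$-limited network satisfies*
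$$\|x\|_2^2\le\|Fx\|_2^2\le K\|x\|_2^2\qquad\text{and}\qquad\|(Fx)_Z\|_2^2\le\mu\|Fx\|_2^2$$
*for all $x$ and all sets $Z$ of at most $n/B$ outputs. Then $Km/n\ge(\log\log n/\mu)^{\Omega(\log\log n)}$.*

We first show that choosing the rotations amounts to controlling a token that moves through the network. We may aim the token at any outgoing wire of a gate. At a dictionary of $L$ bases, it arrives there with probability $1/L$. Our goal is to bring the token to a small set of outputs.

Along a typical path, the number of bits still needed to determine the final output falls from order $\log n$ to zero. If it falls by a large factor at one gate, the sparse basis of that gate traps the token. Otherwise the path has $J=\Omega(\log\log n)$ disjoint stretches, on each of which this number falls by a constant factor. We correlate the aims so that a run of successes over any one stretch traps the token. The success probabilities of the stretches have product at least about $n/m$. Their sum is therefore at least about $J(n/m)^{1/J}$, and this must be $O(\mu)$.

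Two features of the strategy let it handle arbitrary wiring. A failed attempt leaves the distribution of the path unchanged, so the attempts add up. Also, the strategy does not need to know where the stretches are. This matters because their location depends on the future of the path.

## 2. PRELIMINARIES

Logarithms are to base 2. We write $\beta=\sqrt{\log n}$, so that $B=2^\beta$. Throughout, $n$ is large in terms of the fixed parameters. For a vector $y$, its restriction to a set $Z$ is $y_Z$, and the *mass* of coordinate $i$ is $y_i^2$.

A network starts with $n$ input wires. Each gate $g$ consumes $d_g\ge1$ wires, multiplies their values by a $d'_g\times d_g$ matrix $D_g$, and produces $d_g'\ge1$ new wires. A wire is consumed at most once, so copies must be made by gates. A wire that is never consumed is *terminal*. Of the terminal wires, $m$ are outputs and the rest are *discarded*. An instance computes a linear map $F:\mathbb R^n\to\mathbb R^m$.

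We use the following standard method of correlated sampling. It is a weighted form of min-wise hashing [3]; see also [14].

**FACT 2.1.** *Let $E_v$ be independent exponential variables of mean 1, and let $Q$ be a distribution on the finite set of indices $v$. Then $\min_vE_v/Q(v)$ is exponential of mean 1, and the minimizing index has distribution $Q$.*

## 3. UNCERTAINTY PRINCIPLES

Orthonormal bases of $\mathbb R^d$ are *mutually unbiased* if vectors from different bases have inner product $\pm d^{-1/2}$. The *dictionary* of $L$ such bases has their vectors as rows, scaled by $L^{-1/2}$. Its columns are orthonormal.

**LEMMA 3.1** ([10, Lemma 4.2]). *For such a dictionary $D$, a unit vector $\theta$ and a set $S$ of rows, $\|(D\theta)_S\|_2^2\le(1+|S|/\sqrt d)/L$.*

Unbiased bases can share sparse vectors [1, 2]. We need a full orthonormal basis of such vectors for the Kerdock family used in [10].

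Let $d=2^k$ with $k\ge2$ even, and let $\mathbb K$ be the field of size $2^{k-1}$. For $a\in\mathbb K$, define on $\mathbb K\times\mathbb F_2$ the quadratic form
$$q_a(x,x_0)=\sum_{j=1}^{k/2-1}\mathrm{Tr}\big((ax)^{2^j+1}\big)+x_0\mathrm{Tr}(ax).$$
If $H$ is the normalized Hadamard matrix, the rows of the matrices $H\,\mathrm{diag}((-1)^{q_a})$ form $d/2$ mutually unbiased bases [4, 15].

**LEMMA 3.2.** *For every $L\le d/2$, some $L$ of these bases form a dictionary that maps an orthonormal basis to vectors with at most $2L^{3/2}\sqrt d$ nonzero entries each.*

PROOF. Let $v=\lfloor\frac12\log(d/L)\rfloor$. If $v=0$, the bound exceeds the number of rows. Otherwise, write $\mathbb K=\mathbb F_2(\omega)$ and let $V$ be the span of $1,\omega,\dots,\omega^{v-1}$. The $2v-1$ equations
$$\mathrm{Tr}(a^2\omega^j)=0,\qquad 0\le j\le2v-2,$$
are $\mathbb F_2$-linear in $a$. They have at least $2^{k-2v}\ge L$ solutions, of which we take any $L$.

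On $V\times\{0\}$, the bilinear form of $q_a$ is $\mathrm{Tr}(a^2xy)+\mathrm{Tr}(ax)\mathrm{Tr}(ay)$. It vanishes, because $\mathrm{Tr}(ax)=\mathrm{Tr}(a^2x^2)$. Hence $q_a$ is affine on every coset of $V\times\{0\}$.

Take the orthonormal basis of normalized characters supported on single cosets. Multiplication by $(-1)^{q_a}$ permutes this basis up to sign. The matrix $H$ maps each member to a vector with $d/2^v\le2\sqrt{dL}$ nonzero entries. □

Next we show that an embedding must obey an uncertainty principle.

**LEMMA 3.3.** *Let $F$ be an $\eta$-embedding, where $1/n\le\eta\le1/10$. If $\|x\|_2=1$ and $|Z|\le\eta m$, then $\|(Fx)_Z\|_2^2\le5\eta^{1/4}$.*

PROOF. Let $F_i$ be the rows of $F$. Put $r_i=\sqrt{m/n}\,\|F_i\|_2$ and $u_i=\sqrt m\,(Fx)_i$. The averages of $r_i^2$ and of $u_i^2$ are at most 1. For a standard Gaussian $\gamma$, let $\phi(r,u)=\sqrt{\pi/2}\,\mathbb E|r\gamma+u|$.

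Let $G$ be a centered Gaussian vector with covariance $I/n$. By the Gaussian Poincaré inequality, $\|G+tx\|_2$ has variance at most $1/n$. Its mean is therefore at least $(1-\eta)\sqrt{1+t^2}$. Applying the embedding to $G+tx$ gives
$$\frac1m\sum_i\phi(r_i,tu_i)\ge(1-2\eta)\sqrt{1+t^2}.\tag{1}$$
At $t=0$, this says that the average of $r_i$ is at least $1-2\eta$. So the average of $(r_i-1)^2$ is at most $4\eta$, and the average of $|r_i-1|$ is at most $2\sqrt\eta$.

The function $\phi(1,\cdot)$ is even and 2-Lipschitz, with second derivative at most 1. Consequently
$$\phi(r,u)\le|r-1|+1+\min(u^2/2,\,2|u|).$$
Let $\nu=\|(Fx)_Z\|_2^2$ and $t=\sqrt\nu$. Use the linear bound on $Z$ and the quadratic bound elsewhere. Since $\frac1m\sum_{i\in Z}|u_i|\le\sqrt\eta$, inequality (1) yields
$$1+\nu/2-\nu^2/8-3\eta\le1+4\sqrt\eta+\nu(1-\nu)/2 .$$
Thus $3\nu^2/8\le7\sqrt\eta$. □

## 4. CONTROLLED WALKS

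### 4.1 From rotations to strategies

Let $f$ be a real function on the terminal wires. Extend it backwards by giving all wires that enter a gate $g$ the common value
$$\max_{\|\theta\|_2=1}\ \sum_z f(z)(D_g\theta)_z^2,\tag{2}$$
where $z$ ranges over the wires leaving $g$.

**LEMMA 4.1.** *Let $y_w$ be the value of wire $w$ when the input is the basis vector $e_i$. The maximum of $\sum_{w\text{ terminal}}f(w)y_w^2$ over all instances equals $f(i)$.*

PROOF. Evaluate the gates in topological order, and follow the sum of $f(w)y_w^2$ over the wires currently available. By (2), no gate increases it. A gate leaves it unchanged if $O_g$ turns the incoming vector toward a maximizer of (2). That vector depends only on earlier gates, so these choices can be made one after another. □

Call a network *isometric* if all its gates have orthonormal columns. Such a network may still discard wires.

**LEMMA 4.2.** *Suppose all instances of a network satisfy $\|x\|_2^2\le\|Fx\|_2^2\le K\|x\|_2^2$. By rescaling rows of the gates, and adding $d_g$ discarded wires at each gate $g$, we can make the network isometric. For the same rotations, the new map $\tilde F$ satisfies $\|\tilde Fe_i\|_2^2\ge1/K$, and $\tilde Fe_i$ is a positive multiple of $Fe_i$.*

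PROOF. Extend the indicator function $f$ of the outputs by (2). Write $f(g)$ for its value on the wires entering $g$. Multiply row $z$ of $D_g$ by $\sqrt{f(z)/f(g)}$, or replace $D_g$ by zero if $f(g)=0$. The resulting matrix $\tilde D_g$ is a contraction.

If the wire values $y_w$ satisfy the old gate equations, the values $\sqrt{f(w)}\,y_w$ satisfy the new ones. Hence $\tilde Fe_i=Fe_i/\sqrt{f(i)}$, and $1\le f(i)\le K$ by Lemma 4.1. Finally, append the rows of $(I-\tilde D_g^T\tilde D_g)^{1/2}$ as discarded wires. □

For the rest of this section, fix an isometric network obtained in this way from an $\alpha$-limited one. It has at most $2nB$ wires, and at most $B$ wires on a path. We continue to write $d_g'$ for the number of original wires leaving $g$. On those wires the sparsity condition still holds.

A *strategy* places a token on an input wire and moves it until it reaches a terminal wire. When the token enters $g$, the strategy chooses a unit vector $\theta$, possibly using the history and randomness. The token then moves to wire $z$ with probability $(D_g\theta)_z^2$.

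By backward induction, a token starting at $i$ has expected payoff at most $f(i)$. Lemma 4.1 therefore gives the following.

**COROLLARY 4.3.** *If a strategy has expected payoff $p$ for a function $f$ on the terminal wires, then some instance and some input $e_i$ satisfy $\sum_{w\text{ terminal}}f(w)y_w^2\ge p$.*

### 4.2 The reference walk

For a wire $z$ leaving $g$, let $\lambda_z\le1$ be the squared length of its row. The *reference walk* $w_0,\dots,w_T$ starts at a uniformly random input. At gate $g$ it moves to $z$ with probability $\lambda_z/d_g$. It stops at a terminal wire. By induction, it visits any given wire with probability at most $1/n$.

The *cost* of a path is $\sum_{t=1}^T\log(1/\lambda_{w_t})$.

**CLAIM 4.4.** *The probability that $w_T$ is an output and the cost exceeds $\Lambda$ is at most $2^{-\Lambda}m/n$.*

PROOF. For a path of positive probability, its probability times $2^{\rm cost}$ is $\frac1n\prod_g1/d_g$, where the product is over the gates on the path. For a fixed output, the products $\prod_g1/d_g$ sum to at most 1. Indeed, they are the path probabilities of a backward walk that chooses an incoming wire uniformly at each gate. Now sum over the outputs and apply Markov's inequality. □

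Let $P(u,v)$ be the probability that the reference walk from $u$ visits $v$, and let $\ell(u,v)=\log(1/P(u,v))$. The Markov property gives
$$\ell(u,w)\le\ell(u,v)+\ell(v,w).\tag{3}$$
For each $u$, at most $2^h$ outputs $o$ satisfy $\ell(u,o)\le h$. Along a path, we define
$$I_t=\ell(w_t,w_T),\qquad\hat I_t=\max(I_t,\beta).$$
Put $A=128/\alpha$. Step $t$, from $w_{t-1}$ to $w_t$, is a *jump* if $\hat I_{t-1}>A\hat I_t$.

### 4.3 The strategy

A *level* is a number $\Delta\in\{1,2,4,\dots\}$. A *plan* of level $\Delta$ from $u$ is a reference walk from $u$, stopped at the first wire $v$ that is terminal or satisfies $\ell(u,v)\ge\Delta$. Let $Q_{u,\Delta}$ be the distribution of its last wire. Note that $Q_{u,\Delta}(v)\le P(u,v)$.

Before the token moves, we draw the following *shared data* independently.

1. A uniformly random input $w_0$.
2. For each gate $g$, a uniformly random member $\theta_g$ of the orthonormal basis given by the sparsity condition.
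3. For each positive integer $i\le B$, an independent table of plans $\gamma^i(u,\Delta)$, built as follows. Draw an independent exponential variable $E^i_v$ for each wire $v$. The last wire of $\gamma^i(u,\Delta)$ is the minimizer of $E^i_v/Q_{u,\Delta}(v)$. The rest of the plan is drawn conditionally on its last wire.

By Fact 2.1, each entry of a table has the distribution of a plan.

The strategy has a parameter $\epsilon\in[0,1]$ and always holds a current plan. At a gate $g$ it acts as follows.

- With probability $1-\epsilon$, it chooses $\theta_g$. We call the step *idle*.
- With probability $\epsilon$, it chooses the normalized row of $D_g$ belonging to the next wire $z$ of its plan. The step is a *hit* if the token moves to $z$, and a *miss* otherwise.

At the start, and after every step that is not a hit, the strategy *resets*. This means that it requests a plan of level 1 from the current wire.

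Now suppose that the current plan has origin $u$ and level $\Delta$, and that a hit brings the token to a wire $v$ with $\ell(u,v)\ge\Delta$. The strategy then requests a plan from $v$, of the level $\Delta'$ determined by
$$\Delta'/2\le\ell(u,v)<\Delta'.\tag{4}$$
Observe that $\Delta'\ge2\Delta$.

The $i$-th request is answered from the $i$-th table. There is at most one request for each visited wire, so the tables suffice.

**LEMMA 4.5.** *Averaged over the shared data, the token's path is the reference walk. Given the path, the types of the steps are independent. Step $t$ is idle with probability $1-\epsilon$, and is a hit with probability $\epsilon\lambda_{w_t}$.*

PROOF. Condition on the positions and step types so far, and let $g$ be the next gate. Let $\Pi=D_gD_g^T$. This is an orthogonal projection with diagonal entries $\lambda_z$.

The vector $\theta_g$ has not yet been used. An idle step therefore leads to $z'$ with probability $\mathbb E(D_g\theta_g)_{z'}^2=\lambda_{z'}/d_g$.

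The current plan came from a fresh table, and the history reveals only the part of it already traversed. Its next wire is thus $z$ with probability $\lambda_z/d_g$. Aiming at $z$ leads to $z'$ with probability $\Pi_{z'z}^2/\lambda_z$. In total, an aimed step leads to $z'$ with probability
$$\sum_z\Pi_{z'z}^2/d_g=\lambda_{z'}/d_g .$$
The term $z=z'$, which is the contribution of a hit, equals $\lambda_{z'}^2/d_g$. Multiplying these conditional probabilities along the path proves the lemma. □

**LEMMA 4.6.** *The shared data determine a set $Z$ of at most $n/B$ outputs with the following property. Outside an event of probability at most $4/B$, we have $w_T\in Z$ whenever $w_T$ is an output, the cost is at most $\beta$, and one of these conditions holds:*

*(a) $I_0\le\frac12\log n$;*

*(b) some jump is idle;*

*(c) for some $s<t$, steps $s+1,\dots,t$ are all hits and $\hat I_s\ge128\hat I_t$.*

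PROOF. We define one set of outputs for each condition.

**The sets.** Let $Z_a$ contain the outputs $o$ with $\ell(w_0,o)\le\frac12\log n$. Then $|Z_a|\le\sqrt n$.

Call a gate *large* if $d_g^{\alpha/10}\ge B$ and $d'_g\le B^2d_g$. Let $Z_b$ contain the outputs $o$ with $\ell(z,o)\le\frac\alpha{10}\log d_g$, for some large gate $g$ and some original wire $z$ in the support of $D_g\theta_g$. A large gate contributes at most
$$4B^5d_g^{1-\alpha}d_g^{\alpha/10}\le4B^{-4}d_g$$
outputs. Since $\sum_gd_g\le nB$, we get $|Z_b|\le4nB^{-3}$.

For a level $\Delta$, let $Y_\Delta$ consist of the wires on those plans $\gamma^{i+1}(v,\Delta)$ for which $E_v^i\le B2^{-\Delta/2}$. There are at most $B$ choices of $i$ and $2nB$ choices of $v$, and a plan has at most $B$ wires. Hence
$$\mathbb E|Y_\Delta|\le2nB^42^{-\Delta/2}.$$
Let $Z_c$ contain the outputs $o$ with $\ell(w,o)\le\Delta/4$, for some level $\Delta\ge32\beta$ and some $w\in Y_\Delta$. Summing over the levels gives $\mathbb E|Z_c|\le4nB^{-4}$.

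The union of the three sets has expected size at most $nB^{-2}$. Let $Z$ be this union if its size is at most $n/B$, and the empty set otherwise.

**The exceptional event.** Each of the following events has probability at most $1/B$.

1. *The union has more than $n/B$ elements.* This follows from Markov's inequality.
2. *The token enters a gate with $d_g'>B^2d_g$.* These gates have at most $n/B$ incoming wires in total, and each is visited with probability at most $1/n$.
3. *For some $a<s$ we have $I_s>I_a+3\beta$.* Given the path up to time $s$, the terminal wires $o$ with $P(w_s,o)<B^{-3}P(w_a,o)$ have total probability at most $B^{-3}$. There are at most $B^2$ pairs $a,s$.
4. *For some requested plan, the minimum of $E_v^i/Q_{u,\Delta}(v)$ exceeds $B$.* By Fact 2.1, this has probability at most $Be^{-B}$.

Assume that none of them occurs. Condition (a) gives $w_T\in Z_a$ by definition.

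**Condition (b).** Let step $t$ be an idle jump at gate $g$. By (3) and the bound on the cost, $I_{t-1}\le\log d_g+\beta+I_t$. So
$$\log d_g\ge(A-2)\hat I_t\ge10\hat I_t/\alpha .$$
Thus $g$ is large and $I_t\le\frac\alpha{10}\log d_g$. The wire $w_t$ lies in the support of $D_g\theta_g$. It is an original wire, since it leads to an output. Hence $w_T\in Z_b$.

**Condition (c).** Let $a\le s$ be the time of the last reset up to time $t$. Let $\gamma^j(v,\Delta)$ be the plan held at time $t$, after any request made at that time. It contains $w_t$, and $\ell(v,w_t)<\Delta$.

Consider the plans completed since time $a$. By (4), the value of $\ell$ between the ends of each is less than the level of its successor. These levels are distinct powers of two, and none exceeds $\Delta$. So (3) gives $\ell(w_a,w_t)<3\Delta$. On the other hand,
$$\ell(w_a,w_t)\ge I_a-I_t\ge I_s-3\beta-I_t\ge124\hat I_t .$$
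Therefore $\Delta\ge32\hat I_t$.

In particular $\Delta>1$, so $v$ is the last wire of the preceding plan. If that plan started at $u$, then $P(u,v)\le2^{-\Delta/2}$ by (4). Since event 4 does not occur, $E_v^{j-1}\le B2^{-\Delta/2}$. Thus $w_t\in Y_\Delta$. As $\Delta\ge32\beta$ and $I_t\le\Delta/4$, we conclude that $w_T\in Z_c$. □

## 5. THE LOWER BOUND

Set
$$J=\left\lfloor\frac{\log(\beta/2)}{2\log A}\right\rfloor=\Theta(\log\log n).$$

**LEMMA 5.1.** *Condition on a path with $T$ steps, cost at most $\Lambda$, no jump, and $I_0>\frac12\log n$. Then condition (c) holds with probability at least*
$$1-\exp\!\big(-J(\epsilon^T2^{-\Lambda})^{1/J}\big).$$

PROOF. Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $\hat I$ is at most $\hat I_{t_j}/128$. Since $\hat I_T=\beta$, this time exists whenever $\hat I_{t_j}\ge128\beta$. There is no jump, so
$$\hat I_{t_{j+1}}\ge\hat I_{t_j}/(128A)\ge\hat I_{t_j}/A^2 .$$
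As $\hat I_0>\beta^2/2$, the times $t_1,\dots,t_J$ all exist.

Let $p_j$ be the probability that steps $t_{j-1}+1,\dots,t_j$ are all hits. By Lemma 4.5, these events are independent and $\prod_jp_j\ge\epsilon^T2^{-\Lambda}$. They all fail with probability at most $\exp(-\sum_jp_j)$. The inequality of arithmetic and geometric means completes the proof. □

**Proof of Theorem 1.3.** Apply Lemma 4.2, and let $q$ be the probability that the reference walk ends at an output. Use Corollary 4.3 with payoff $-1$ on the outputs and $0$ elsewhere. It gives an instance and an input with $\|\tilde Fe_i\|_2^2\le q$. Hence $q\ge1/K$.

Let $\Lambda=J\log(J/(8\mu))$. By the range of $\mu$, we have $\Lambda=o(\beta)$. Suppose, for a contradiction, that $Km/n\le2^\Lambda/4$. The instances are injective, so $m\ge n$ and $q\ge2^{-\Lambda}$. By Claim 4.4, with probability at least $3q/4$ the path ends at an output and has cost at most $\Lambda$.

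Run the strategy with $\epsilon\in\{0,1\}$ chosen by a fair coin, and condition on such a path.

- If $I_0\le\frac12\log n$, then (a) holds.
- If the path has a jump, then (b) holds with probability $1/2$.
- Otherwise, by Lemma 5.1, condition (c) holds with probability at least $\frac12(1-e^{-8\mu})\ge2\mu$.

In every case, one of the conditions holds with probability at least $2\mu$. Since $\mu q\ge B^{-o(1)}$, Lemma 4.6 gives
$$\Pr[w_T\in Z]\ge\tfrac32\mu q-4/B>\mu q .$$
So the payoff $\mathbf 1[w_T\in Z]-\mu\mathbf 1[w_T\text{ is an output}]$ has positive expectation.

Fix shared data for which the conditional expectation is positive. This fixes $Z$ and leaves a valid strategy. By Corollary 4.3, some instance and input satisfy
$$\|(\tilde Fe_i)_Z\|_2^2>\mu\|\tilde Fe_i\|_2^2 .$$
The same holds for the proportional vector $Fe_i$, contrary to the hypothesis. We conclude that
$$\frac{Km}n>\frac14\left(\frac J{8\mu}\right)^J .\qquad\square$$

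**Proof of the lower bound in Theorem 1.1.** By Cauchy–Schwarz, an $\eta$-embedding satisfies $\|Fx\|_2^2\ge\|Fx\|_1^2/m\ge\|x\|_2^2/2$. In particular $m\ge n$, so $n/B\le\eta m$. Lemma 3.3 gives the second hypothesis of Theorem 1.3 with $\mu=10\eta^{1/4}\le1/10$. The first holds with $K=2$ up to a common scaling of all instances, which does not affect the conclusion of Lemma 4.2. □

**Proof of Theorem 1.2.** The network is already isometric, and every path ends at an output. Each step costs at least 1, so the length of a path is at most its cost. Put
$$\epsilon=\frac1{8C^2},\qquad\Lambda=\frac{J\log J}{2(1+\log(1/\epsilon))},$$
and suppose that $m/n\le2^{\Lambda/2}$.

By Claim 4.4, the cost is at most $\Lambda$ with probability $1-o(1)$. On such a path, $\epsilon^T2^{-\Lambda}\ge J^{-J/2}$. If the path has a jump, then (b) holds with probability at least $1-\epsilon$. If it has none, then either (a) holds, or (c) holds with probability at least $1-e^{-\sqrt J}$.

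By Lemma 4.6 and Corollary 4.3, some instance maps some $e_i$ to a unit vector $y$ with mass at least $1-2\epsilon$ on at most $n/B$ coordinates. Then
$$\|y\|_1\le\sqrt{n/B}+\sqrt{2\epsilon m}<\sqrt m/C,$$
a contradiction. □

**COROLLARY 5.2.** *Let $2^{-(\log n)^{1/3}}\le\eta\le1/32$. Partition the outputs of an $\alpha$-limited network into $b\ge n/\sqrt B$ blocks $S_1,\dots,S_b$. Suppose that every instance is an $l_2$ isometry with $\sum_j\|(Fx)_{S_j}\|_2\ge(1-\eta)\sqrt b\,\|x\|_2$ for all $x$. Then $m/n\ge(\log\log n/\eta)^{\Omega(\log\log n)}$.*

PROOF. A set $Z$ of at most $n/B$ outputs meets at most $b/\sqrt B$ blocks. If a unit vector $Fx$ has mass $\nu$ on $Z$, Cauchy–Schwarz gives $1-\eta\le B^{-1/4}+\sqrt{1-\nu}$. Hence $\nu\le4\eta$, and Theorem 1.3 applies. □

## 6. THE CONSTRUCTION

It remains to prove the upper bound in Theorem 1.1. We alternate the two steps of [10]. Following the spread-boosting idea of [7], each round only improves the spread of the whole vector. The block masses are equalized just once, at the end.

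Call a probability vector $p$ on $N$ points *$(\Delta,\delta)$-flat* if $p(S)\le2^\Delta|S|/N+\delta$ for every set $S$. Equivalently, removing mass at most $\delta$ leaves all entries at most $2^\Delta/N$.

Let $t\ge64$ be a power of 4. We first enlarge the number of wires to a power of 4, say $N=O(n)$, using one gate $y\mapsto(y,y,0,\dots,0)/\sqrt2$. The masses of any unit input are now $(\log N,0)$-flat.

**LEMMA 6.1.** *Let $N$ be a power of 4, and let $\Delta$ be an even integer with $4\log t\le\Delta\le\log N$. There is an isometric network with $N$ inputs and $t^2N$ outputs, made of one layer of copying gates and one layer of Kerdock dictionaries, with the following property. Every instance turns $(\Delta,\delta)$-flat masses into $(3\Delta/4,\delta+33/t)$-flat masses.*

PROOF. Split every wire into $t$ copies of equal mass. Partition the copies uniformly at random into $s=N2^{-\Delta}$ blocks, each of size $d=t2^\Delta$.

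Fix a set $S$ of $s$ inputs and a set $U$ of $\tau s$ blocks. Let $X$ count the copies of wires of $S$ that fall in $U$. For $a=\lceil2^{\Delta/8}\tau ts+32s\rceil$,
$$\Pr[X\ge a]\le\binom{ts}a\tau^a\le(e2^{-\Delta/8})^a\le2^{-2\Delta s},$$
where we used $\Delta\ge24$. There are at most $2^{(\Delta+3)s}$ pairs $S,U$. So some partition satisfies $X/(ts)\le2^{\Delta/8}\tau+32/t$ for all of them.

After removing mass at most $\delta$, the input masses are dominated by a mixture of uniform distributions on sets of size $s$. The block masses are therefore $(\Delta/8,\delta+32/t)$-flat.

Apply to each block the dictionary of Lemma 3.2 with $t$ bases. By Lemma 3.1, the normalized masses leaving it are $(\frac12\log d,1/t)$-flat, under any rotation. Removing the excess mass at both levels shows that the output is $(\Delta/8+\frac12\log d,\ \delta+33/t)$-flat. Finally, $\Delta/8+\frac12\log d\le3\Delta/4$. □

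**Proof of the upper bound in Theorem 1.1.** Apply Lemma 6.1 repeatedly, rounding $\Delta$ up to an even integer each time. A round multiplies $\Delta$ by at most $5/6$. After $r=O(\log\log n)$ rounds, the masses on the current $N$ wires are $(\Delta,33r/t)$-flat, with $\Delta<4\log t$.

Now make $t^3$ copies of each wire, and partition them at random into $s=N2^{-\Delta}$ equal blocks. Each block has at most $t^7$ wires. For $S,U,X$ as above, Hoeffding's inequality for sampling without replacement [9] gives
$$\Pr[X\ge(\tau+1/t)t^3s]\le e^{-2ts}<2^{-(\Delta+3)s}.$$
Hence, for some partition, the block masses $p_j$ are always $(0,\delta)$-flat, where $\delta=(33r+1)/t$. It follows that
$$1\ge\frac1{\sqrt s}\sum_j\sqrt{p_j}\ge\sum_j\min(p_j,1/s)\ge1-\delta .$$
Choose $t=\Theta(\log\log n/\eta)$ so that $\delta\le\eta/2$.

By [6], in every dimension there is an $(\eta/2)$-embedding with orthonormal columns and blowup $\eta^{-O(1)}$. Apply one to each block. Every instance of the resulting network is an $\eta$-embedding, and
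$$m/n\le t^{2r+O(1)}=(\log\log n/\eta)^{O(\log\log n)}.$$
In our range of $\eta$ this is $B^{o(1)}$. The depth is $O(\log\log n)$, and the last gates have at most $t^7\le B$ inputs. Together with Lemma 3.2, this shows that the network is $1/2$-limited, and hence $\alpha$-limited. □

**REMARK 6.2.** After splitting each row of the last gates into two equal copies, this network meets the gate conditions of Theorem 1.2. The bound of that theorem is therefore tight for every fixed $C>\sqrt{\pi/2}$.
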